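# Exact Loss of Efficiency of the Block Pseudo-Likelihood in General State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract** The static parameter of a state-space model can be estimated on-line by cutting the data into blocks of length $L$ and treating the blocks as independent. Andrieu, Doucet and Tadić [2012] bounded the resulting excess of asymptotic covariance by $O(\log(L)^2/L)$, for densities bounded above and below. We show that $L$ times this excess converges and identify the limit. For geometrically ergodic states we determine the excess up to an exponentially small error. Neither bounds on the densities nor forgetting of the filter are needed: Ibragimov's moment and mixing condition suffices, and at the boundary of that condition the excess can be infinite for every $L$. When the transition density is positive, each linear function of the parameter suffers either no loss at all or a loss of exact order $1/L$. The second alternative holds in the stochastic volatility model. With overlapping blocks and one more order of mixing, the loss is $O(1/L^2)$.

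## 1. INTRODUCTION

The subject of this paper is the statistical price of estimating the static parameter of a general state-space model from short blocks of data. For $\theta\in\Theta\subset\mathbb R^d$, the unobserved state $\{X_n\}$ is a stationary Markov chain on $\mathsf X$, with invariant density $\pi_\theta$ and
$$X_{n+1}\mid (X_n=x)\sim f_\theta(\cdot|x).\tag{1}$$
Given the states, the $\mathsf Y$-valued observations are independent, with
$$Y_n\mid\{X_t\}\sim g_\theta(\cdot|X_n).\tag{2}$$
Both spaces are standard Borel, and densities are taken with respect to fixed $\sigma$-finite measures. The data are generated by an interior point $\theta^*$ of $\Theta$. The following model will serve as a test case.

**Example 1.** *Stochastic volatility* [Shephard and Pitt, 1997]
$$X_{n+1}=\phi X_n+\sigma_vU_{n+1},\qquad Y_n=\beta\exp(X_n/2)W_n .$$
Here the $U_n$ and $W_n$ are independent standard normal variables and $\theta=(\phi,\sigma_v^2,\beta^2)\in(-1,1)\times(0,\infty)^2$.

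Rydén [1994] proposed, for finite $\mathsf X$, to replace the likelihood by the product of the likelihoods of consecutive blocks of $L$ observations. Andrieu and Doucet [2003] used this criterion to build on-line EM algorithms for general models. Let $\Sigma_L$ be the asymptotic covariance of its maximiser and $\Sigma$ that of the maximum likelihood (ML) estimator. Theorem 1 of Andrieu et al. [2012] states that, for large $L$,
$$|\Sigma_L-\Sigma|\le C\,\big|[\nabla^2l(\theta^*)]^{-2}\big|\,\frac{\log(L)^2}{L\log(\rho)^2},\tag{3}$$
where $l$ is the limiting average log-likelihood and $\rho$ is a forgetting rate for the filter. Their condition (A1) requires a compact $\Theta$ and a unique nondegenerate maximum of $l$. Their condition (A2) requires $f_\theta$ and $g_\theta$ to be bounded away from zero and infinity, with two bounded continuous logarithmic derivatives. This excludes Example 1. They also anticipated slower rates when geometric forgetting fails.

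We know of no later improvement of (3). Exact efficiencies of composite likelihoods have been computed for directly observed finite Markov chains [Hjort and Varin, 2008] and for a Gaussian process with exponential covariance [Chua et al., 2024]. Frigo [2010] studies pairwise likelihoods in state-space models. The constant term in the Fisher information of a stationary sequence, which appears in our expansion, was introduced by Radaelli et al. [2023] and studied for countable alphabets by Riechers [2023].

We replace (3) by an asymptotic equality that holds under much weaker assumptions. Section 2 states the results and illustrates them. Section 3 contains the proofs, and Section 4 treats Example 1.

## 2. EFFICIENCY OF PSEUDO-ML METHODS

### 2.1 Scores and pseudo-scores

We extend the process to all times $n\in\mathbb Z$. Probabilities, expectations and densities without a subscript refer to $\theta^*$. For $a\le b$ put
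$$S_{a,b}=\nabla\log p_{\theta^*}(Y_{a+1:b}),\qquad I_n=\mathbb E[S_{0,n}S_{0,n}^{\mathsf T}],$$
with $S_{a,a}=0$. The log pseudo-likelihood of $m$ blocks is $L^{-1}\sum_{j=0}^{m-1}\log p_\theta(Y_{jL+1:(j+1)L})$. As in Andrieu et al. [2012, Subsection 3.2], its sandwich covariance is
$$\Sigma_L=H_L^{-1}G_LH_L^{-1},\qquad H_L=\frac{I_L}{L},\qquad G_L=\frac1L\sum_{j\in\mathbb Z}\mathbb E[S_{0,L}S_{jL,(j+1)L}^{\mathsf T}].\tag{4}$$
We compare it with the information bound $\Sigma=H^{-1}$, where $H=\lim_n I_n/n$.

Cutting the record between times $0$ and $1$ removes from the score the term
$$D_{m,n}=S_{-m,n}-S_{-m,0}-S_{0,n}=\nabla\log\frac{p_\theta(Y_{-m+1:n})}{p_\theta(Y_{-m+1:0})\,p_\theta(Y_{1:n})}\bigg|_{\theta=\theta^*}.\tag{5}$$
This term governs the loss of efficiency.

### 2.2 Theoretical properties of the sandwich covariance

*Assumptions and results.* For $n\ge1$, let $\alpha(n)$ be the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over $A\in\sigma(X_0)$ and $A'\in\sigma(X_n)$. For real $t>0$ put $\alpha(t)=\alpha(\lceil t\rceil)$.

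**(B1)** There are functions $\psi$ and $s$ such that, for every $n\ge0$, the $\mathbb L^1$-valued map $\theta\mapsto p_\theta(x_{0:n},y_{1:n})$ is differentiable at $\theta^*$, with gradient
$$p(x_{0:n},y_{1:n})\Big\{\psi(x_0)+\sum_{t=1}^ns(x_{t-1},x_t,y_t)\Big\}.$$

**(B2)** For some $q>2$, the variables $\psi(X_0)$ and $s(X_0,X_1,Y_1)$ belong to $\mathbb L^q$, and $\sum_n\alpha(n)^\kappa<\infty$, where $\kappa=1-2/q$.

**(B3)** $I_n$ is nonsingular for some $n$.

In smooth models $\psi=\nabla\log\pi_{\theta^*}$ and $s=\nabla\log(f_{\theta^*}g_{\theta^*})$. Scores are understood as $\mathbb L^1$-gradients divided by densities. Condition (B2) is that of the central limit theorem of Ibragimov [1962]. The densities may vanish or be unbounded, and the observations may be deterministic functions of a discrete state.

These conditions follow from (A1)–(A2). Under (A2) the chain is uniformly ergodic and $s$ is bounded. In operator notation, $\pi_\theta-\pi=\sum_{j\ge0}\pi_\theta(f_\theta-f)f^j$, so $\pi_\theta$ is differentiable in $\mathbb L^1$. Differentiating $\pi_\theta=\pi_\theta f_\theta$ shows that $\psi$ is bounded. In this setting $I_n/n\to-\nabla^2l(\theta^*)$, and the inverse of this limit is the asymptotic covariance of the ML estimator [Douc et al., 2004]. Hence (A1) gives (B3), and our $\Sigma$ and $\Sigma_L$ are the matrices in (3).

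**Theorem 1.** Assume (B1)–(B3). Then $H$ exists and is positive definite, $B=\lim_n(nH-I_n)$ exists, and $D_{m,n}$ converges in $\mathbb L^2$ to a limit $D$ as $m,n\to\infty$. With $V=\mathbb E[DD^{\mathsf T}]$, for all large $L$,
$$\Sigma_L-\Sigma=\Big(H-\frac BL\Big)^{-1}\Big(\frac VL-\frac{B\Sigma B}{L^2}\Big)\Big(H-\frac BL\Big)^{-1}+\mathcal R_L,\tag{6}$$
where $\mathcal R_L=o(1/L)$. In particular,
$$\lim_{L\to\infty}L(\Sigma_L-\Sigma)=\Sigma V\Sigma.\tag{7}$$
If $\alpha(n)=O(n^{-\gamma})$ with $\gamma\kappa>1$, then $\mathcal R_L=O(L^{-\gamma\kappa})$. If $\{X_n\}$ is geometrically ergodic, then $\mathcal R_L=O(\rho^L)$ for some $\rho<1$.

Thus the logarithms in (3) can be removed, and under (A1)–(A2) the matrices $H$, $B$ and $V$ determine the whole expansion in powers of $1/L$. Polynomial mixing affects only the remainder. The next result says when the leading term vanishes.

**Theorem 2.** Assume (B1)–(B3) and $f>0$. Let $v\in\mathbb R^d$ and $u=\Sigma v$. The following are equivalent:

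1. $v^{\mathsf T}\Sigma V\Sigma v=0$;
2. $u^{\mathsf T}S_{0,n}=\sum_{t=1}^nu^{\mathsf T}S_{t-1,t}$ almost surely, for every $n$;
3. $v^{\mathsf T}\Sigma_Lv=v^{\mathsf T}\Sigma v$ for every $L$ such that $I_L$ is nonsingular.

Moreover, $\operatorname{rank}V\ge d-\operatorname{rank}I_1$.

The order $1/L$ is therefore exact unless the score is that of independent observations. The mixing exponent in (B2) is also the best possible.

**Theorem 3.** For every $q>2$ there is a model with $d=1$ and $f>0$ that satisfies (B1), (B3), the moment conditions of (B2) and $\alpha(n)^\kappa=O(1/n)$, and for which $0<\Sigma<\infty$ but $\Sigma_L=\infty$ for every $L$.

Andrieu et al. [2012] mention, without analysing it, the overlapping criterion $L^{-1}\sum_t\log p_\theta(Y_{t+1:t+L})$. Its sandwich covariance is
$$\widetilde\Sigma_L=H_L^{-1}\widetilde G_LH_L^{-1},\qquad \widetilde G_L=L^{-2}\sum_{j\in\mathbb Z}\mathbb E[S_{0,L}S_{j,j+L}^{\mathsf T}].$$

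**Theorem 4.** Assume (B1)–(B3) and $\sum_nn\,\alpha(n)^\kappa<\infty$. Then $\widetilde\Sigma_L-\Sigma=O(L^{-2})$.

For directly observed finite chains, this rate can be deduced from the formulas of Hjort and Varin [2008].

*Illustration of the theory.* Consider a directly observed two-state chain that switches state with probability $\theta$. Here $D$ is the score of one transition and $B=V=H$. The main term of (6) reduces to $\Sigma/(L-1)$. This is the exact loss, since the pseudo-likelihood keeps $L-1$ out of every $L$ independent switching indicators.

Next consider the numerical example of Andrieu et al. [2012]. It has two hidden states, a known positive emission matrix of rank two, and two unknown transition probabilities. The law of $Y_{1:2}$ is an injective linear image of that of $X_{1:2}$, so $I_2$ is nonsingular. The law of $Y_1$ depends on a single scalar, so $\operatorname{rank}I_1\le1$. Theorems 1 and 2 give $|\Sigma_L-\Sigma|\sim c/L$ with $c>0$. Hence no rate faster than $1/L$ holds in general, even under (A1)–(A2).

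## 3. PROOFS

We write $\|\cdot\|_q$ for the $\mathbb L^q$ norm and $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. Constants $C$ may change from line to line but do not depend on time indices.

By the Markov property and (2), $\alpha(n)$ is also the strong mixing coefficient between $\sigma(X_t,Y_t;t\le0)$ and $\sigma(X_t,Y_t;t\ge n)$. The joint process is therefore ergodic when $\alpha(n)\to0$. For centred $F$ and $F'$, measurable with respect to these two $\sigma$-fields, the inequality of Davydov [1968] gives
$$|\mathbb E[FF'^{\mathsf T}]|\le C\alpha(n)^\kappa\|F\|_q\|F'\|_q.\tag{8}$$

### 3.1 Finite-memory approximation of the smoother

Let $\mathbb P^Y$ and $\mathbb P_n$ be the conditional laws of the state sequence given all the observations $Y$ and given $Y_{-\infty:n}$, respectively. For $t\ge1$ put
$$\Delta(t)=\sup_{n\ge t}\ \mathbb E\big\|\mathbb P_n(X_t\in\cdot)-\mathbb P(X_t\in\cdot\,|Y_{1:n})\big\|.$$

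**Proposition 1.** Suppose that $\sum_n\alpha(n)<\infty$. For every integer $J\ge1$ there are $c,C>0$ such that $\Delta(t)\le C\{\alpha(ct)+t^{-J}\}$. If $\{X_n\}$ is geometrically ergodic, then $\Delta(t)\le C\rho^t$ for some $\rho<1$.

This is not a forgetting statement for arbitrary initial laws, which can fail under these assumptions [Kaijser, 1975]. We show that the posterior splits into finitely many classes of exactly equal mass. We then couple two posteriors class by class.

Several ideas come from earlier work. Treating the conditioned state as a chain in a random environment follows van Handel [2009]. The classes are an analogue of the transition classes of symbolic dynamics [Allahbakhshi and Quas, 2013; Yoo, 2015], and Step 4 below is a form of the small-set construction [Orey, 1971]. Pairs of conditioned paths are used in filter stability by Kleptsyna and Veretennikov [2008] and Douc et al. [2009]. Exchanging pieces of independent copies appears in van den Berg [1993] and Petersen et al. [2003].

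For $u<t$, let $K_{u,t}(x,x')$ be the density of $(X_t,Y_{u+1:t})$ given $X_u=x$, evaluated at $x'$ and the actual observations. These kernels compose by integration over the intermediate state.

**Lemma 1.** Suppose that $\alpha(n)\to0$. There is an integer $k\ge1$ with the following properties.

(a) For each $n\ge1$ and almost every $Y_{-\infty:n}$, there are disjoint sets $C_1,\dots,C_k\subset\mathsf X$ with $\mathbb P_n(X_0\in C_i)=1/k$. For each $0\le t\le n$, the $k$ laws $\mathbb P_n(X_t\in\cdot\,|X_0\in C_i)$ are mutually singular.

(b) For each $\eta>0$ there are an integer $r$, a constant $c_0\in(0,1)$ and sets $A_i,A_i'\subset\mathsf X$, $i\le k$, depending measurably on $Y_{1:r}$, such that $K_{0,r}\ge c_0$ on every $A_i\times A_i'$ and
$$\mathbb P\Big((X_0,X_r)\in\bigcup_{i\le k}A_i\times A_i',\ \ K_{0,r}(X_0,X_r)\le1/c_0\Big)\ge1-\eta.$$

*Proof.* Under $\mathbb P^Y$ every finite segment of states has a density, as one sees by conditioning further on its two neighbours. Let $\Pi_t$ be a shift-covariant version of $\mathbb P_t(X_t\in\cdot)$. Under $\mathbb P^Y$ the states form a Markov chain backwards in time, with kernels
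$$R_t(x,dx')\propto f(x|x')\,\Pi_{t-1}(dx').$$
We set $R_t(x,\cdot)=\Pi_{t-1}$ when normalisation is impossible. These kernels have densities and depend only on $Y_{-\infty:t-1}$.

Put $R_{t,u}=R_t\cdots R_{u+1}$ for $u<t$, and define
$$\operatorname{dist}\big((t,x),(t',x')\big)=\lim_{u\to-\infty}\|R_{t,u}(x,\cdot)-R_{t',u}(x',\cdot)\|.$$
The limit is monotone. It is a jointly measurable pseudo-metric and involves only the observations before time $\max(t,t')$. Write $(t,x)\sim(t',x')$ when it vanishes, and let $[x]_t=\{x':(t,x')\sim(t,x)\}$.

*Step 1: the tail is finite.* Probability densities form a separable space in total variation. Hence there is a ball $\mathcal U$ of diameter at most $1/2$ such that the event $\{R_t(X_t,\cdot)\in\mathcal U\}$ has probability $p_0>0$. By the ergodic theorem, for almost every $Y$, this event occurs $\mathbb P^Y$-almost surely along a set of negative times of density $p_0$.

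Fix such a $Y$. Let $T_1,\dots,T_j$ be disjoint events of positive $\mathbb P^Y$-probability in $\mathcal T=\bigcap_u\sigma(X_{-\infty:u})$, and put $\omega_t^i(x)=\mathbb P^Y(T_i|X_t=x)$. The Markov property and martingale convergence give, almost surely,
$$\omega_t^i(X_t)=R_t\omega_{t-1}^i(X_t)\longrightarrow 1_{T_i}\qquad(t\to-\infty).\tag{9}$$
Choose in each $T_i$ a path with all these almost sure properties. If $jp_0>1$, two of the paths have their kernels in $\mathcal U$ simultaneously at infinitely many negative times. At those times their values of $\omega_t^i$ differ by at most $1/2$, contradicting (9). So $\mathcal T$ is generated, modulo $\mathbb P^Y$, by finitely many atoms. From now on the $T_i$ denote these atoms.

*Step 2: a single state determines the atom.* Put $\mu_u^i=\mathbb P^Y(X_u\in\cdot\,|T_i)$. The pair $(X_{t-1},X_t)$ has a joint density. Therefore, for almost every value $x$ of $X_t$, the law of $X_{-\infty:t-1}$ given $X_t=x$ is absolutely continuous with respect to its law under $\mathbb P^Y$. On $\mathcal T$ it agrees with $\sum_i\omega^i_t(x)\mathbb P^Y(\cdot\,|T_i)$. The reverse martingale theorem, applied to the difference of the two densities, yields
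$$\Big\|R_{t,u}(x,\cdot)-\sum_i\omega_t^i(x)\mu_u^i\Big\|\longrightarrow0\qquad(u\to-\infty).\tag{10}$$
By (9), the $\mu_u^i$ are asymptotically mutually singular. So, for $x$ and $x'$ outside null sets,
$$\operatorname{dist}\big((t,x),(t',x')\big)=\tfrac12\sum_i|\omega_t^i(x)-\omega_{t'}^i(x')|.\tag{11}$$

Let $X'$ be an independent copy of $X$ under $\mathbb P^Y$. The process $(X,X',Y)$ is stationary, and hence so is the sequence $\operatorname{dist}((t,X_t),(t,X_t'))$. By (9) and (11), as $t\to-\infty$ this sequence converges to the indicator that $X$ and $X'$ lie in different atoms. A stationary sequence that converges almost surely is constant in time.

Thus, when $X\in T_i$ and $X'\in T_j$ with $i\ne j$, the probability vectors $\omega_t(X_t)$ and $\omega_t(X_t')$ have disjoint supports. Since $\omega_t^j(X_t')>0$ almost surely on $\{X'\in T_j\}$, we conclude that $\omega_t^i(X_t)=1_{T_i}$ for all $i$ and $t$. By (11), almost surely,
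$$(t,X_t)\sim(t',X_{t'})\quad\text{for all }t,t'.\tag{12}$$

Again by (11), for every $t$ the atom containing $X$ has mass $\mathbb P^Y(X_t\in[x]_t)|_{x=X_t}$. This mass is therefore a measurable shift-invariant variable. By ergodicity it is a constant, necessarily of the form $1/k$, and there are $k$ atoms.

Define $m_t=\mu_t^i$ on $T_i$. Equivalently, $m_t$ is $k$ times the restriction of $\mathbb P^Y(X_t\in\cdot)$ to $[X_t]_t$. This shows that $(m_t)$ is measurable and stationary.

*Step 3: proof of (a).* For $t\le n$ let $w_{t,n}=\mathbb P_n(X_t\in[x]_t)|_{x=X_t}$. Restricted to times at most $n$, statement (12) involves no later observation, so it holds $\mathbb P_n$-almost surely. Two paths satisfying it are equivalent at all times $t\le n$ or at none. Hence $w_{t,n}=w_{n,n}$, and $(w_{n,n})$ is a stationary sequence.

Martingale convergence of the densities gives $\mathbb E\|\mathbb P_n(X_0\in\cdot)-\mathbb P^Y(X_0\in\cdot)\|\to0$. So $w_{n,n}=w_{0,n}\to1/k$ in probability, and stationarity forces $w_{0,n}=1/k$ for every $n\ge0$. Thus $\mathbb P_n(X_0\in\cdot)$ is carried by $k$ equivalence classes $C_i$ of mass $1/k$. By (12), paths issued from $C_1,\dots,C_k$ lie at time $t$ in $k$ distinct classes. This proves (a).

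*Step 4: proof of (b).* By (10) and stationarity, $\mathbb E\|\mathbb P^Y(X_0\in\cdot\,|X_v)-m_0\|\to0$ as $v\to\infty$. Because either state determines the atom, this expectation equals
$$\mathbb E\,\frac1k\sum_i\big\|\mathbb P^Y((X_0,X_v)\in\cdot\,|T_i)-\mu_0^i\otimes\mu_v^i\big\|.$$
This expression is symmetric in the two times. After a shift, it follows that $\mathbb E\|\mathbb P^Y(X_0\in\cdot\,|X_{-v})-m_0\|\to0$ as well.

Enumerate the $k$-tuples from a countable dense set of probability densities. Given $Y$, the measure $m_0$ takes $k$ values. So there is a first tuple $(\nu_1,\dots,\nu_k)$ such that $\min_i\|m_0-\nu_i\|<1/6$ holds $\mathbb P^Y$-almost surely. This tuple is a countably valued measurable function of $Y$. After changing it on an event of probability at most $\eta/2$, we may assume that it depends on finitely many observations.

For large $v$ the tuple is then a function of $Y_{-v+1:v}$. Moreover, with probability greater than $1-\eta$, some $\nu_i$ is at distance less than $1/3$ from both $\mathbb P^Y(X_0\in\cdot\,|X_{-v})$ and $\mathbb P^Y(X_0\in\cdot\,|X_v)$. These two laws are carried by $\{K_{-v,0}(X_{-v},\cdot)>0\}$ and $\{K_{0,v}(\cdot,X_v)>0\}$ respectively. Both sets then have $\nu_i$-measure greater than $2/3$. For $a>0$ define
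$$A_i=\big\{x:\nu_i\{z:K_{-v,0}(x,z)\ge a\nu_i(z)\}\ge\tfrac23\big\},\qquad A_i'=\big\{x':\nu_i\{z:K_{0,v}(z,x')\ge a\}\ge\tfrac23\big\}.$$
Integrating over $z$ gives $K_{-v,v}\ge a^2/3$ on $A_i\times A_i'$. These sets increase as $a\downarrow0$, and $K_{-v,v}(X_{-v},X_v)$ is almost surely finite. After a shift, (b) holds with $r=2v$ and $c_0=a^2/3$, for $a$ small enough. ∎

*Proof of Proposition 1.* Apply Lemma 1 with $\eta=1/(8k)$. It suffices to consider large $t$. Let $N=\lfloor t/r\rfloor$ and consider the windows $[(\ell-1)r,\ell r]$, $1\le\ell\le N$. A path has *type $i$* in a window if its endpoints lie in the corresponding shift of $A_i\times A_i'$ and the kernel between them is at most $1/c_0$. The window is *bad* for the path if the path has no type there. Let $\mathcal B$ be the event that at least $2\eta N$ windows are bad.

Draw a copy $Y'_{-\infty:n}$ of $Y_{-\infty:n}$, conditionally independent of it given $Y_{1:n}$, and fix both records. Let $\mu$ and $\mu'$ be the corresponding posterior laws of $X_{0:n}$. By Lemma 1(a),
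$$\mu=\frac1k\sum_{i=1}^k\mu^i,\qquad\mu'=\frac1k\sum_{i=k+1}^{2k}\mu^i,\qquad\mu^i(dx_{0:n})\propto\lambda^i(dx_0)\prod_{u=1}^nf(x_u|x_{u-1})g(Y_u|x_u)\,dx_u,$$
for some initial laws $\lambda^i$. Let $\mathbf X=(X^1,\dots,X^{2k})$ consist of independent paths with these laws, and write $\mathbf E$ for expectation over $\mathbf X$.

Two paths from the same half almost surely never share a type in a window. Suppose, on the contrary, that $X^1$ and $X^2$ both have type $i$ in $[u,u']$ with positive probability. Let $b(x')$ be the likelihood of $Y_{u'+1:n}$ given $X_{u'}=x'$. Since $X^1_u$ charges $A_i$ and $K_{u,u'}\ge c_0$ on $A_i\times A_i'$, the density of $X^1_{u'}$ is positive throughout $A_i'\cap\{b>0\}$. The law of $X^2_{u'}$ has a density and charges this set. This contradicts the mutual singularity in Lemma 1(a).

Consequently, in a window that is bad for no path, each half displays each type exactly once. Let $\tau$ range over the $k!$ involutions of $\{1,\dots,2k\}$ that exchange the two halves. Put $\mathbf K_\ell(\mathbf x,\mathbf x')=\prod_iK_{(\ell-1)r,\ell r}(x^i,x'^i)$ and
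$$\zeta_{\ell,\tau}=1\wedge\frac{\mathbf K_\ell(\mathbf X_{(\ell-1)r},\tau\mathbf X_{\ell r})}{\mathbf K_\ell(\mathbf X_{(\ell-1)r},\mathbf X_{\ell r})},\qquad\zeta_\ell=\frac1{k!}\sum_\tau\zeta_{\ell,\tau}.$$
In a window that is bad for no path, pairing the paths by type shows that $\zeta_\ell\ge\zeta:=c_0^{4k}/k!$.

For a measurable $A\subset\mathsf X$ let $\Phi=k^{-1}\{\sum_{i\le k}1_A(X_t^i)-\sum_{i>k}1_A(X_t^i)\}$. We claim that
$$\mathbf E\Big[\Phi\,\zeta_{\ell,\tau}\prod_{\ell'<\ell}(1-\zeta_{\ell'})\Big]=0.$$
To see this, integrate out the interior of window $\ell$. Multiplication by $\zeta_{\ell,\tau}$ replaces the factor $\mathbf K_\ell(\mathbf x,\mathbf x')$ in the joint density by $\mathbf K_\ell(\mathbf x,\mathbf x')\wedge\mathbf K_\ell(\mathbf x,\tau\mathbf x')$. The resulting measure is invariant when $\tau$ is applied at all times from $\ell r$ onwards. This operation leaves the earlier $\zeta_{\ell'}$ unchanged and changes the sign of $\Phi$, which proves the claim.

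Telescoping gives $\mathbf E\Phi=\mathbf E[\Phi\prod_{\ell\le N}(1-\zeta_\ell)]$. If no path belongs to $\mathcal B$, at least $N/2$ windows are bad for none of them. Since $|\Phi|\le1$,
$$\|\mu(X_t\in\cdot)-\mu'(X_t\in\cdot)\|\le(1-\zeta)^{N/2}+k\mu(\mathcal B)+k\mu'(\mathcal B).$$
Averaging $\mu'$ over $Y'$ gives the posterior given $Y_{1:n}$. By convexity,
$$\Delta(t)\le(1-\zeta)^{N/2}+2k\,\mathbb P(\mathcal B).\tag{13}$$

It remains to bound $\mathbb P(\mathcal B)$. Form $64kJ$ consecutive groups of $N'=\lfloor N/(64kJ)\rfloor$ windows. Call a group *heavy* if more than a fraction $3\eta/2$ of its windows are bad. Each window is bad with probability at most $\eta$, and $\sum\alpha(n)<\infty$. By Chebyshev's inequality, a group is heavy with probability at most $C/N$.

If fewer than $2J$ groups are heavy, the number of bad windows is at most $7\eta N/4+64kJ$, which is less than $2\eta N$ for large $N$. So on $\mathcal B$ there are $J$ pairwise non-adjacent heavy groups. For a given choice of groups, this has probability at most $(C/N)^J+J\alpha(rN')$. The number of choices does not depend on $N$, and the first assertion follows from (13).

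If $\{X_n\}$ is geometrically ergodic, so is $\{X_n,Y_n\}$. Dedecker and Gouëzel [2015] prove that, for such a stationary chain, a function $F$ whose oscillation in coordinate $i$ is at most $c_i$ satisfies
$$\mathbb P(|F-\mathbb EF|>z)\le2\exp\Big\{-z^2\Big/\Big(C\sum_i c_i^2\Big)\Big\}.$$
The number of bad windows depends on $rN+1$ coordinates, with $c_i\le2$. Hence $\mathbb P(\mathcal B)$ is exponentially small in $N$. ∎

### 3.2 Near-additivity of the score

Assume (B1)–(B2). Write $\mathbb E_{a,b}$ for conditional expectation given $Y_{a+1:b}$. Put $\psi_a=\psi(X_a)$ and $M_{a,b}=\sum_{t=a+1}^bs(X_{t-1},X_t,Y_t)$. Integrating out variables in (B1) shows that $M_{a,\cdot}$ is a martingale, that the scores are centred, and that
$$S_{a,b}=\mathbb E_{a,b}[\psi_a+M_{a,b}].\tag{14}$$
Because the model is stationary for every $\theta$, it also gives, for $a\le b\le c\le e$,
$$\mathbb E_{b,c}S_{a,e}=S_{b,c},\qquad\mathbb E[S_{a,e}S_{b,c}^{\mathsf T}]=I_{c-b}.\tag{15}$$
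Burkholder's inequality yields
$$\|M_{a,b}\|_q+\|S_{a,b}\|_q\le C\sqrt{b-a}.\tag{16}$$

The time-reversed process also has the form (1)–(2), with transition density $\pi(x')f(x|x')/\pi(x)$. It has the same mixing coefficients and, in the geometric case, the same concentration inequality. So Proposition 1 applies to its coefficient $\Delta^*$.

Fix any $J\ge3$ and put $\delta(t)=\alpha(c_1t)^\kappa+t^{-J}$. Proposition 1, used with an exponent at least $J/\kappa$, shows that for small enough $c_1>0$,
$$\alpha(u)^\kappa+\Delta(t)^\kappa+\Delta^*(t)^\kappa\le C\delta(u)\qquad\text{whenever }t\ge u/3.\tag{17}$$
Under geometric ergodicity $\alpha(n)$ decays exponentially [Bradley, 2005]. In that case we take instead $\delta(t)=\rho^t$, with $\rho<1$ chosen so that (17) holds.

In either case $\delta$ is positive and non-increasing, and $\varepsilon(n):=\int_{n/2}^\infty\delta(t)\,dt$ tends to zero. By monotonicity,
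$$\sum_{i\ge0}2^in\,\delta(2^in)\le2\varepsilon(n),\qquad\sum_{j\ge1}n\,\delta(jn)\le2\varepsilon(n).\tag{18}$$

For $a\le b<c\le e$ define
$$Q(a,b,c,e)=S_{a,e}-S_{a,c}-S_{b,e}+S_{b,c}.$$
We call $c-b$ its *overlap* and $e-a$ its *span*. Let $q'=q/(q-1)$.

**Lemma 2.** Uniformly in $a\le b<c\le e$,
$$\|Q(a,b,c,e)\|_{q'}\le C\sqrt{e-a}\ \delta(c-b),\qquad\|Q(a,b,c,e)\|_2^2\le C\varepsilon(c-b).$$

*Proof.* Let $1\le t\le n$, and let $F$ be a function of $(X_{t:\infty},Y_{1:n})$. Let $\mu$ and $\mu'$ be the laws of $X_{t:\infty}$ given $Y_{-\infty:n}$ and given $Y_{1:n}$. They have the same forward transitions, so $Z=\|\mu-\mu'\|$ satisfies $\mathbb EZ\le\Delta(t)$. Hölder's inequality for the measure $|\mu-\mu'|$ gives
$$|\mu F-\mu'F|\le(2Z)^{1/q'}\{(\mu+\mu')|F|^q\}^{1/q}.$$
Apply Hölder's inequality again, using $1/q'=\kappa+1/q$ and $Z\le1$. This yields
$$\|(\mathbb E_{-m,n}-\mathbb E_{0,n})F\|_{q'}\le2\Delta(t)^\kappa\|F\|_q\tag{19}$$
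for $m=\infty$. Conditional Jensen's inequality extends it to every $m\ge0$. The mirror image of (19) holds with $\Delta^*$.

Let $u=c-b$. For $u=1$ the first bound of the lemma follows from (16). For $u\ge2$ set $v=b+\lfloor u/2\rfloor$. By (14),
$$\begin{aligned}Q(a,b,c,e)={}&(\mathbb E_{a,e}-\mathbb E_{b,e})M_{v,e}-(\mathbb E_{a,c}-\mathbb E_{b,c})M_{v,c}\\&+(\mathbb E_{a,e}-\mathbb E_{a,c})(\psi_a+M_{a,v})-(\mathbb E_{b,e}-\mathbb E_{b,c})(\psi_b+M_{b,v}).\end{aligned}$$
Both $v-b$ and $c-v$ are at least $u/3$. Apply (19) to the first line and its mirror image to the second. Together with (16) and (17), this proves the first bound.

For the second bound put $a_i=\max(a,c-2^iu)$ and $e_i=\min(e,b+2^iu)$. Then $Q(a,b,c,e)$ is the sum of the finitely many nonzero terms
$$Q_i=Q(a_{i+1},a_i,c,e_{i+1})+Q(a_i,b,e_i,e_{i+1}),\qquad i\ge0.$$
Each of the two summands either vanishes or has overlap $2^iu$ and span at most $2^{i+2}u$. Therefore
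$$\mathbb E\Big|\sum_iQ_i\Big|^2\le2\sum_j\|Q_j\|_{q'}\sum_{i\le j}\|Q_i\|_q\le C\sum_j2^ju\,\delta(2^ju)\le C\varepsilon(u).\qquad∎$$

### 3.3 Proofs of the theorems

*Proof of Theorem 1.* For $m'\ge m\ge1$ and $n'\ge n\ge1$,
$$D_{m',n}-D_{m,n}=Q(-m',-m,0,n),\qquad D_{m,n'}-D_{m,n}=Q(-m,0,n,n').\tag{20}$$
The overlaps are $m$ and $n$. By Lemma 2, $D_{m,n}$ is Cauchy in $\mathbb L^2$ in each index, uniformly in the other. Hence $D$ exists.

Since $S_{-m,1}-S_{-m,0}=D_{m,1}+S_{0,1}$, the $\mathbb L^2$ limits
$$h_t=\lim_{m\to\infty}(S_{-m,t}-S_{-m,t-1})$$
also exist. By (15), $I_{m+1}-I_m$ is the covariance of $S_{-m,1}-S_{-m,0}$. It converges to $H=\mathbb E[h_1h_1^{\mathsf T}]$, and so does $I_n/n$.

Put $V_n=\mathbb E[D_{n,n}D_{n,n}^{\mathsf T}]$ and $B_n=I_{2n}-2I_n$. For $n\le n'\le2n$, equation (20) and Lemma 2 give $\|D_{n',n'}-D_{n,n}\|_{q'}\le C\sqrt n\,\delta(n)$. By (15),
$$B_{n'}-B_n=\mathbb E[(D_{n',n'}-D_{n,n})S_{-n',n'}^{\mathsf T}].$$
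Hölder's inequality and (16) now give $|B_{n'}-B_n|+|V_{n'}-V_n|\le Cn\,\delta(n)$.

By repeated doubling and (18), the same differences are at most $C\varepsilon(n)$ for all $n'\ge n$. Thus $V_n=V+O(\varepsilon(n))$, and $B_n=B+O(\varepsilon(n))$ for some symmetric matrix $B$. Since $H-I_n/n=\sum_{i\ge0}B_{2^in}/(2^{i+1}n)$, we obtain
$$I_n=nH-B+O(\varepsilon(n)).\tag{21}$$

Consider the series for $LG_L$ in (4). Its central term is $I_L$. Expanding $V_L$ with (15) shows that the terms $j=\pm1$ add up to exactly $V_L-B_L$. By (8) and (16)–(18), the other terms have total size at most $CL\sum_{j\ge1}\alpha(jL)^\kappa\le C\varepsilon(L)$. The series therefore converges absolutely, and
$$LG_L=LH-2B+V+O(\varepsilon(L)).\tag{22}$$

To prove that $H$ is positive definite, choose $L$ with $I_L$ nonsingular. By (15), the covariance between $S_{0,mL}$ and $\sum_{j=0}^{m-1}S_{jL,(j+1)L}$ is $mI_L$. Apply the Cauchy–Schwarz inequality and let $m\to\infty$. For $u\ne0$ this gives
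$$0<(u^{\mathsf T}H_Lu)^2\le(u^{\mathsf T}Hu)(u^{\mathsf T}G_Lu).$$

Finally, let $\bar H=H-B/L$. Equations (21) and (22) read
$$H_L=\bar H+O\Big(\frac{\varepsilon(L)}L\Big),\qquad G_L=\bar H\Sigma\bar H+\frac VL-\frac{B\Sigma B}{L^2}+O\Big(\frac{\varepsilon(L)}L\Big).$$
Substitution in (4) proves (6) with $\mathcal R_L=O(\varepsilon(L)/L)$. The stated rates follow from the definition of $\varepsilon$, taking $J\ge\gamma\kappa$ in the polynomial case. ∎

*Proof of Theorem 2.* Suppose that statement 1 holds, so that $u^{\mathsf T}D=0$. Subtract from $D_{m,n}$ the analogous term $S_{-m,n}-S_{-m,1}-S_{1,n}$ for a cut after time $1$. Letting $m,n\to\infty$ gives
$$u^{\mathsf T}h_1=\lim_{n\to\infty}u^{\mathsf T}(S_{0,n}-S_{1,n}).$$
So $u^{\mathsf T}h_1$ is almost surely both a function of $Y_{-\infty:1}$ and a function of $Y_{1:\infty}$.

Split the joint process into times $t\le0$, $t=1$ and $t\ge2$. Relative to the product of the three marginal laws, its law has the positive density $f(x_1|x_0)f(x_2|x_1)/\{\pi(x_1)\pi(x_2)\}$. The law of $(Y_{-\infty:0},Y_1,Y_{2:\infty})$ is therefore equivalent to the product of its marginals. By Fubini's theorem and stationarity, $u^{\mathsf T}h_t=\varphi(Y_t)$ for some function $\varphi$. Hence
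$$\sum_{t=1}^n\varphi(Y_t)=\lim_{m\to\infty}u^{\mathsf T}(S_{-m,n}-S_{-m,0}).$$
Apply $\mathbb E_{0,n}$ to both sides. For $m\ge n$, (15) gives $\mathbb E_{0,n}S_{-m,n}=S_{0,n}$ and $\mathbb E_{0,n}S_{-m,0}=-\mathbb E_{0,n}D_{m,m}$. Since $u^{\mathsf T}D_{m,m}\to0$, we find $\sum_{t=1}^n\varphi(Y_t)=u^{\mathsf T}S_{0,n}$. The case $n=1$ identifies $\varphi$, and statement 2 follows.

Under statement 2, (15) gives $I_nu=nI_1u$, so $H_Lu=Hu=v$. In direction $u$ the sum of $m$ block scores equals the full score, so $u^{\mathsf T}G_Lu=u^{\mathsf T}Hu$. Thus $v^{\mathsf T}\Sigma_Lv=u^{\mathsf T}G_Lu=v^{\mathsf T}\Sigma v$, which is statement 3. Statement 3 implies statement 1 by (7).

We have shown in particular that $Vu=0$ implies $Hu=I_1u$. Hence $\ker V\cap\ker I_1=\{0\}$, which gives the rank bound. ∎

*Proof of Theorem 3.* We use a chain with long holding times, in the manner of the counterexamples of Doukhan et al. [1994]. Let $\gamma=1/\kappa$, $\mathsf X=\mathsf Y=\{2,3,\dots\}\times\{-1,1\}$, $Y_n=X_n$ and $\theta^*=0$. Define a probability $\nu$ and weights $w_i$ by
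$$\nu(i)\propto i^{-\gamma-2},\qquad w_i=i^{(\gamma-1)/2}(\log i)^{-1/2}.$$
From state $(i,z)$, propose $j\sim\nu$ and accept with probability $1\wedge(j/i)$. On acceptance move to $(j,z')$, where $z'$ is a fresh sign with mean $\tanh(\theta w_j)$. Otherwise stay at $(i,z)$. The chain is reversible with respect to
$$\pi_\theta(i,z)=\tfrac12\bar\pi(i)\{1+z\tanh(\theta w_i)\},\qquad\bar\pi(i)\propto i^{-\gamma-1}.$$
Its overall acceptance probability $\lambda_i$ satisfies $2/i\le\lambda_i\le C/i$.

For a transition into $(j,z')$ we have $f_\theta/f=1+bz'\tanh(\theta w_j)$, with $b\in(0,1]$ free of $\theta$. Dominated convergence gives (B1), with $\psi(i,z)=zw_i$ and $0<|s(X_0,X_1,Y_1)|\le|\psi(X_1)|$. Since $q(\gamma-1)/2=\gamma$,
$$\mathbb E|\psi_0|^q=C\sum_ii^{-1}(\log i)^{-q/2}<\infty.$$
Also $S_{0,n}=\psi_1+M_{1,n}$, so $I_n=\mathbb E\psi_0^2+(n-1)\mathbb Es^2$. This gives (B3) and $0<\Sigma<\infty$.

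Run two copies from independent stationary states, with common proposals, acceptance variables and signs. Consider the copy with the larger initial first coordinate. Until it accepts, the first coordinate of the other copy remains no larger. At its first acceptance, therefore, both copies accept and merge. Hence
$$\alpha(n)\le2\sum_i\bar\pi(i)(1-2/i)^n=O(n^{-\gamma}).$$

Fresh signs are centred, so $\mathbb E[\psi_n|X_0=(i,z)]=(1-\lambda_i)^n\psi(i,z)$. By (15), $\mathbb E[S_{0,L}|X_L]=\psi_L$. For $j\ge1$ it follows that
$$\mathbb E[S_{0,L}S_{jL,(j+1)L}]=\sum_i\bar\pi(i)w_i^2(1-\lambda_i)^{(j-1)L+1}.$$
The sum over $j\ge1$ is at least $\sum_i\bar\pi(i)w_i^2(1-\lambda_i)/(L\lambda_i)$. For large $i$ its terms exceed a positive multiple of $1/(i\log i)$. Thus $G_L=\infty$, while $0<H_L<\infty$. ∎

*Proof of Theorem 4.* The additional assumption gives $\sum_n\varepsilon(n)<\infty$, and hence $\varepsilon(L)=O(1/L)$. Set $\varepsilon(0)=\varepsilon(1)$ and $\Gamma_j=\mathbb E[S_{0,L}S_{j,j+L}^{\mathsf T}]$.

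For $1\le j\le L$, expand the covariance of $Q=Q(0,j,L,L+j)$ using (15). When $j=L$, $Q$ is to be read as a shift of $D_{L,L}$. By Lemma 2 and (21),
$$\Gamma_j+\Gamma_j^{\mathsf T}=2I_L+I_{L-j}-I_{L+j}+\mathbb E[QQ^{\mathsf T}]=2(L-j)H-2B+O(\varepsilon(L-j)).$$
Adding $\Gamma_0=I_L$ gives $\sum_{|j|\le L}\Gamma_j=L^2H-2LB+O(1)$.

For $u\ge1$ put $\Lambda_n=\mathbb E[S_{-n,0}S_{u,u+n}^{\mathsf T}]$, so that $\Gamma_{L+u}=\Lambda_L$. If $n\le2u$, then (8) gives $|\Lambda_n|\le Cu\,\delta(u)$. If $n=2^iu$ with $i\ge1$, and $n\le n'\le2n$, write
$$S_{-n',0}-S_{-n,0}=Q(-n',-n,-n/2,0)+(S_{-n',-n/2}-S_{-n,-n/2}).$$
Each of the two terms has covariance at most $Cn\,\delta(n/2)$ in norm with $S_{u,u+n'}$. For the first this follows from Lemma 2 and Hölder's inequality, and for the second from (8). The mirror argument applies to the other factor, so $|\Lambda_{n'}-\Lambda_n|\le Cn\,\delta(n/2)$.

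Summing over $i$ with (18) gives $|\Gamma_{L+u}|\le C\varepsilon(u)$, uniformly in $L$. This is summable in $u$. Consequently,
$$\widetilde G_L=H-2B/L+O(L^{-2})=H_L\Sigma H_L+O(L^{-2}),$$
which proves the theorem. ∎

### 3.4 Discussion

Like (3), our results compare two covariance matrices. Under (B1)–(B2), Ibragimov's theorem shows that $(mL)^{-1/2}\sum_{j=0}^{m-1}S_{jL,(j+1)L}$ is asymptotically $\mathcal N(0,G_L)$. Passing from scores to estimators requires consistency and smoothness in a neighbourhood of $\theta^*$, as provided for instance by (A1)–(A2). We do not claim asymptotic normality of the estimators under (B1)–(B3) alone. In that generality $\Sigma$ is to be read as the limiting Cramér–Rao bound.

The leading constant in (7) is exact, but the constants in the remainder are not explicit, because Lemma 1 is qualitative. We have not revisited the bias caused by approximating $\pi_\theta$, which is the subject of Theorem 2 of Andrieu et al. [2012].

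## 4. APPLICATION TO STOCHASTIC VOLATILITY

**Corollary 1.** In Example 1, at every parameter value, (6) holds with an exponentially small remainder, and $\widetilde\Sigma_L-\Sigma=O(L^{-2})$. If $\phi\ne0$, then $V$ is positive definite. In that case every nonzero linear function of the parameter suffers a loss of exact order $1/L$ with disjoint blocks.

*Proof.* Replace $X_n$ by $X_n+\log\beta^2$, so that $g$ no longer depends on $\theta$. The state is a stationary Gaussian autoregression. It is geometrically ergodic, with $f>0$, and (B1) holds with polynomials $\psi$ and $s$ of degree at most two in the states. Hence (B2) holds.

Put $Z_n=\log Y_n^2=X_n+\log W_n^2$. Up to known additive constants, its mean, variance and lag-one covariance are
$$\log\beta^2,\qquad\frac{\sigma_v^2}{1-\phi^2},\qquad\frac{\phi\sigma_v^2}{1-\phi^2}.$$
This function of $\theta$ has a nonsingular Jacobian. For polynomials $F$ in $(Z_1,Z_2)$, differentiation of the Gaussian density gives $\nabla\mathbb E_\theta F|_{\theta^*}=\mathbb E[FS_{0,2}]$. So $u^{\mathsf T}S_{0,2}=0$ forces $u=0$. This proves (B3), and Theorems 1 and 4 apply.

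Now suppose that $\phi\ne0$ and $u^{\mathsf T}Vu=0$. Put $\chi=u^{\mathsf T}\psi$ and $\varphi(Y_1)=u^{\mathsf T}S_{0,1}=\mathbb E[\chi(X_1)|Y_1]$. By Theorem 2, $u^{\mathsf T}S_{-1,1}=\varphi(Y_0)+\varphi(Y_1)$. Then (15) gives $\mathbb E[\varphi(Y_1)|Y_0]=0$.

For $j=0,1,2$, the conditional moment $\mathbb E[Z_0^j|X_1]$ is a polynomial with leading term $\phi^jX_1^j$. Since $\phi\ne0$, we can write $\chi(X_1)=\mathbb E[F(Z_0)|X_1]$ for some polynomial $F$. The observations $Y_0$ and $Y_1$ are independent given $X_1$, so
$$\mathbb E[\varphi(Y_1)^2]=\mathbb E[\varphi(Y_1)\chi(X_1)]=\mathbb E[\varphi(Y_1)F(Z_0)]=0.$$
Hence $u^{\mathsf T}S_{0,2}=\varphi(Y_1)+\varphi(Y_2)=0$, and therefore $u=0$. ∎
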